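# On the equivalence of three formulations for multi-type railway line planning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A railway operator that runs trains with different halting patterns has to decide how much capacity each train type should offer. Goossens, van Hoesel and Kroon gave three formulations of this problem and proved that they admit the same capacities. We give a short, self-contained proof of their theorem in its original setting: nested halting patterns, one prescribed path for each pair of stations, and symmetric integer demands. The passengers board one at a time, each choosing the highest train types that still have room. This either solves both formulations that have routing variables, or exhibits a violated constraint of the third. Their results on symmetric flows, integrality and separation follow from the same argument.

*Keywords:* Integer programming; Line planning; Multi-commodity flow; Parking functions

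## 1. Introduction

Line planning is the stage at which a railway operator fixes the routes, frequencies and capacities of its trains. The cost-minimising models of Claessens et al. [4] and Bussieck [2] treat one type of train at a time. When several types share the tracks, a passenger who finds no room in an Intercity can use a slower train instead, so the capacities of the types have to be chosen together.

Goossens, van Hoesel and Kroon [5] isolated this difficulty in the *edge capacity problem* (ECP). They assume nested halting patterns, a prescribed path for every pair of stations, and symmetric integer demands. They formulate ECP with multi-commodity flows (MCF), with rerouting variables ($\mathrm{IP}_{XY}$), and with capacity variables only ($\mathrm{IP}_X$). Their main result [5, Theorems 4.16 and 4.21] is that the three formulations are equivalent.

Their proof is the only earlier one that we know. It first decomposes and aggregates the commodities, and makes the flows symmetric by induction on the number of types. Two more inductions relate MCF to $\mathrm{IP}_{XY}$, and an expansion of nested positive parts leads from $\mathrm{IP}_X$ back to $\mathrm{IP}_{XY}$. In this paper all these steps are replaced by one counting argument about first-come, first-served boarding.

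The idea comes from parking functions, introduced by Konheim and Weiss [7] and extended to trees by Lackner and Panholzer [8] and Butler et al. [3]. Cars drive from their preferred nodes towards the root and stop at the first free node. All cars can park if and only if no subtree containing the root is preferred by more cars than it has nodes [8, Lemma 2.3]. King and Yan [6] treat general digraphs by Hall's theorem. We borrow the argument of [8], which considers the largest occupied subtree at the root, and give it in full. What we add is that every track carries such a parking problem, and that a passenger's choices on different tracks fit together into a journey.

Two ingredients come from [5] and are also proved again here. Lemma 2.1 condenses statements 4.7–4.10 of that paper, and Lemma 4.2 is its Lemma 4.19. For other descriptions of feasible capacities by inequalities, see Borndörfer and Karbstein [1] on direct connections and Majthoub Almoghrabi et al. [9] on series-parallel digraphs. None of these results is used below.

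Section 2 describes the network and Section 3 the three formulations. Section 4 contains the proof of equivalence and its application to separation.

## 2. Modelling

### 2.1. Definitions and notation

The *track graph* $G=(V,E)$ consists of stations and track edges. Each station has a type in $\{1,\dots,T_{\max}\}$. The *type graph* $G^T=(V,E^T)$ is a multigraph whose edges represent non-stop runs. A type edge $e$ has a type $t(e)\in\{1,\dots,T_{\max}\}$ and a *route* $R(e)$, which is a simple path in $G$ between the two ends of $e$. We identify paths with their edge sets. The edges of type 1 are the track edges, with $R(a)=\{a\}$. Distinct edges of the same type have distinct routes. The halting patterns are nested in the following sense.

* **(A1)** The ends of $e$ have type at least $t(e)$, and the internal stations of $R(e)$ have type less than $t(e)$.
* **(A2)** If $t(g)>1$ and $a\in R(g)$, then some edge $f$ of type $t(g)-1$ satisfies $a\in R(f)\subseteq R(g)$.

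Both conditions are from [5, Section 2.2]. The condition on the ends is the halting rule stated there, as it is applied in [5, Lemma 4.7].

We say that $f$ is *above* $e$ if $t(f)>t(e)$ and $R(e)\subseteq R(f)$. If moreover $t(f)=t(e)+1$, we write $f\to e$.

Every unordered pair $k$ of distinct stations has a prescribed simple path $P_k$ in $G$ and a demand $H^k\in\mathbb N=\{0,1,\dots\}$. This many people travel along $P_k$ in each direction. A type edge $e$ is *allowed* for $k$ if $R(e)\subseteq P_k$. The *best path* $P_k^T$ consists of the allowed edges that have no allowed edge above them. Put

$$\tilde H(e)=\sum_{k:\;e\in P_k^T}H^k .$$

Each unordered pair is counted once here, as in [5], where opposite commodities are identified before $\tilde H$ is introduced. For a vector $z$ on $E^T$ and a set $S\subseteq E^T$, we write $z(S)=\sum_{e\in S}z(e)$.

### 2.2. Columns

For a track edge $a\in P_k$, the *column* $C(k,a)$ is the set of edges allowed for $k$ whose route contains $a$.

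**Lemma 2.1 (Columns).** *The edges of $C(k,a)$ form a chain $e_m\to\dots\to e_1=a$. The edges that precede $e_i$ in this chain are exactly the allowed edges above $e_i$.*

**Proof.** Let $e,f\in C(k,a)$ with $t(e)\le t(f)$. Their routes are subpaths of $P_k$ that share the edge $a$. If $R(e)\not\subseteq R(f)$, then an end of $f$ is internal to $R(e)$. By (A1), its type is at least $t(f)$ and less than $t(e)$, which is impossible. So $R(e)\subseteq R(f)$. In particular, equal types give equal routes, and then $e=f$. By (A2), no type below the largest one in the column is missing. Finally, an allowed edge above $e_i$ has $a$ on its route, so it belongs to the column. □

We call $e_m$ the *top* of the column. By the lemma, it is the only edge of the column in $P_k^T$. Hence, if every route of a set $S\subseteq E^T$ contains $a$, then

$$\tilde H(S)=\sum\bigl(H^k : a\in P_k\text{ and the top of }C(k,a)\text{ lies in }S\bigr). \tag{1}$$

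## 3. Formulations for the edge capacity problem

Each formulation chooses capacities $x(e)\in\mathscr C$ for $e\in E^T$, where $\mathscr C\subseteq\mathbb N$ is given. All three minimise the same function of $x$, so only the remaining constraints need to be compared.

### 3.1. The multi-commodity flow formulation (MCF)

Replace each type edge by two opposite arcs, and each pair $k$ by two opposite commodities. A commodity may use an arc only if the directed route of the arc is a subpath of $P_k$, traversed from the commodity's origin to its destination. MCF asks for a non-negative integer flow $F^\kappa$ for every commodity $\kappa$. This flow has value $H^k$, where $k$ is the pair of $\kappa$, and uses only such arcs. The flows must satisfy

$$\sum_\kappa F^\kappa_\alpha\le x(e)\qquad\text{for every } e\in E^T\text{ and both arcs }\alpha\text{ of }e. \tag{2}$$

A solution is *symmetric* if the flows of opposite commodities are reversals of each other. MCF does not require this.

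### 3.2. The formulation with rerouting variables ($\mathrm{IP}_{XY}$)

This formulation has a variable $y_e\in\mathbb N$ for every type edge, with $y_a=0$ for the track edges $a$. Its constraints are

$$x(e)\ \ge\ \tilde H(e)+\sum_{f\to e}y_f-y_e\qquad\text{for every }e\in E^T. \tag{3}$$

Constraints (17)–(19) of [5] are the cases of (3) for the lowest, the intermediate and the highest types.

### 3.3. The formulation with capacity subsets ($\mathrm{IP}_X$)

A *capacity subset with root* $a\in E$ is a set $S\subseteq E^T$ containing $a$ in which every $g\ne a$ satisfies $g\to f$ for some $f\in S$. Following the arrows within $S$ leads to $a$, so every route of $S$ contains $a$. These sets are precisely the unions $\{a\}\cup S_2^a\cup\dots\cup S^a_{T_{\max}}$ in constraint (23) of [5]. The constraints of $\mathrm{IP}_X$ are

$$x(S)\ \ge\ \tilde H(S)\qquad\text{for every capacity subset }S. \tag{4}$$

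## 4. Equivalence of the formulations

### 4.1. Necessity of the capacity-subset constraints

The first two lemmas hold even if the routing variables are non-negative reals.

**Lemma 4.1.** *If $(x,F)$ satisfies the constraints of MCF, then $x$ satisfies (4).*

**Proof.** Let $S$ have root $a$, and consider a pair $k$ whose column $C(k,a)$ has its top in $S$. The whole column then lies in $S$. Indeed, if $g\ne a$ belongs to both, then $g\to f$ for some $f\in S$. Since $a\in R(f)\subseteq R(g)\subseteq P_k$, this $f$ is the next edge of the column.

Fix a direction of $a$, and call an arc or commodity *forward* if it traverses $a$ in this direction. Deleting $a$ cuts $P_k$ in two. The only arcs between the two parts that the forward commodity of $k$ may use are the forward arcs of $C(k,a)$. By flow conservation, it sends $H^k$ units over them. Summing over all such $k$ and using (1), the forward arcs of $S$ carry at least $\tilde H(S)$ units. By (2), they carry at most $x(S)$. □

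**Lemma 4.2.** *If $(x,y)$ satisfies the constraints of $\mathrm{IP}_{XY}$, then $x$ satisfies (4).*

**Proof.** Sum (3) over a capacity subset $S$ with root $a$. For $g\in S\setminus\{a\}$, the variable $y_g$ is subtracted once and added at least once. Also $y_a=0$, and no other variable is subtracted. Hence $x(S)\ge\tilde H(S)$. □

### 4.2. Boarding the passengers

Fix $x\in\mathbb N^{E^T}$. Create $H^k$ passengers for each pair $k$, and let them board one at a time in any order. An edge $e$ is *full* if $t(e)>1$ and $x(e)$ passengers have already taken it. Track edges are never full, so they may become overloaded.

**Boarding rule.** A passenger *reaches* an allowed edge if all allowed edges above it are full. She *passes* an edge that she reaches if it is full, and *takes* it otherwise. Fullness refers to the start of her turn.

By Lemma 2.1, the rule has a simple description in each of her columns:

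> $(*)$ Starting at the top, she passes full edges until she meets one that is not full. She takes that edge and reaches no later one.

When everyone has boarded, let $\ell(e)$ be the number of passengers who took $e$, and let $y_e$ be the number who passed it. Thus $y_a=0$ for every track edge $a$.

**Example 4.3.** Join stations $p,q,r$ of type 2 to a station $v$ of type 1 by track edges $a,b,c$, respectively. Add type 2 edges $f$ and $g$ with routes $\{a,b\}$ and $\{a,c\}$. Let the non-zero demands be $H^{pq}=3$ and $H^{pr}=H^{pv}=1$. Let $x(f)=x(g)=2$, and give each track edge capacity 1.

The third $pq$-passenger passes $f$ and takes $a$ and $b$. The $pv$-passenger also takes $a$, which is therefore overloaded. The edge $f$ is full and $g$ is not. The set $S=\{a,f\}$ violates (4), since $x(S)=3$ and $\tilde H(S)=4$.

In general, for a track edge $a$, let $S_a$ consist of $a$ and all edges $g$ that start a chain $g\to\dots\to a$ whose members other than $a$ are full at the end. Clearly $S_a$ is a capacity subset with root $a$.

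**Lemma 4.4 (Boarding).** *For every $x\in\mathbb N^{E^T}$ and every boarding order, the following hold.*

1. *The routes of the edges taken by a passenger of pair $k$ partition $P_k$.*
2. *$\ell(e)=\tilde H(e)+\sum_{f\to e}y_f-y_e$ for every $e\in E^T$.*
3. *$\ell(e)\le x(e)$ if $t(e)>1$, and $\ell(a)-x(a)\le\tilde H(S_a)-x(S_a)$ for every $a\in E$.*

**Proof.** (1) She takes only allowed edges, and by $(*)$ she takes exactly one from $C(k,a)$ for each $a\in P_k$.

(2) Fix $a\in R(e)$ and count the passengers who reach $e$. There are $\ell(e)+y_e$ of them. By $(*)$, each either has $e$ as the top of her column at $a$, or passes the edge preceding $e$ in that column. By (1), the first group has size $\tilde H(e)$. If a passenger passes an edge $f$ with $f\to e$, then $f$ and $e$ are consecutive in her column at $a$. So she reaches $e$, and she passes only one such $f$. The second group therefore has size $\sum_{f\to e}y_f$.

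(3) Nobody takes a full edge, which gives the first inequality. Suppose that a passenger takes an edge $e\in S_a$. The edges preceding $e$ in her column at $a$ were full at her turn, and they remain full. Hence the top of that column lies in $S_a$. She takes no second edge of $S_a$, because all routes of $S_a$ contain $a$. Equation (1) now gives $\ell(S_a)\le\tilde H(S_a)$. Since $\ell=x$ on $S_a\setminus\{a\}$,

$$\ell(a)-x(a)=\ell(S_a)-x(S_a)\le\tilde H(S_a)-x(S_a).\qquad\square$$

**Theorem 4.5 (Equivalence).** *For an instance as in Section 2.1 and any $x\in\mathbb N^{E^T}$, the following are equivalent.*

* (a) *The constraints of MCF have a solution in non-negative real flows.*
* (b) *The constraints of $\mathrm{IP}_{XY}$ have a solution in non-negative real $y$.*
* (c) *The vector $x$ satisfies the constraints (4) of $\mathrm{IP}_X$.*
* (d) *The constraints of MCF have a symmetric integer solution, and those of $\mathrm{IP}_{XY}$ have an integer solution.*

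*In particular, for every $\mathscr C\subseteq\mathbb N$ and every objective function of $x$, the problems MCF, $\mathrm{IP}_{XY}$ and $\mathrm{IP}_X$ have the same feasible and the same optimal capacity vectors.*

**Proof.** Clearly (d) implies (a) and (b), and each of these implies (c) by Lemmas 4.1 and 4.2.

Assume (c) and let the passengers board. Part 3 of Lemma 4.4 gives $\ell\le x$ on all edges. By part 2, the integer vector $y$ then satisfies (3). By part 1, the edges taken by a passenger of pair $k$ form a path in $G^T$ that follows $P_k$ from one end to the other. Send one unit along this path in each direction. The resulting flows are integral and symmetric, meet the demands, and put $\ell(e)\le x(e)$ units on each arc of $e$. This proves (d). □

The theorem contains Theorems 4.16 and 4.21 of [5]. It also contains the existence of symmetric flows [5, Theorem 4.6] and the fact that integrality of $y$ may be dropped [5, Lemma 4.17].

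### 4.3. Separation

The sets $S_a$ also yield the separation result [5, Theorem 4.25].

**Corollary 4.6.** *For an instance as in Section 2.1, a rational vector $x\ge0$ and a track edge $a$, a capacity subset with root $a$ that maximises $\tilde H(S)-x(S)$ can be found in polynomial time.*

**Proof.** After multiplying $x$ and the demands by a common denominator, we may assume that $x$ is integral. By part 2 of Lemma 4.4, the pair $(\ell,y)$ satisfies (3). Lemma 4.2 and part 3 of Lemma 4.4 then give, for every capacity subset $S$ with root $a$,

$$\tilde H(S)-x(S)\le\ell(S)-x(S)\le\ell(a)-x(a)\le\tilde H(S_a)-x(S_a).$$

So $S_a$ is a maximiser.

To find it, we need not board the passengers individually. The number who reach $e$ is $u(e)=\tilde H(e)+\sum_{f\to e}y_f$. If $t(e)>1$, they take $e$ until it is full and pass it afterwards. Thus $y_e=\max\{0,u(e)-x(e)\}$, and $e$ is full at the end exactly when $u(e)\ge x(e)$. Compute these numbers in order of decreasing type. None exceeds the total scaled demand, so all have polynomial length. A search backwards along the arrows from $a$, through full edges, gives $S_a$. □

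The recursion for $y$ in this proof is equation (25) of [5].

## 5. Summary and conclusions

We have proved the equivalence of MCF, $\mathrm{IP}_{XY}$ and $\mathrm{IP}_X$ under the assumptions of [5]. The three formulations describe one boarding process. The flows record which edges the passengers take, the rerouting variables count how often each edge is passed, and the capacity subsets explain why a track becomes overloaded.

The proof also shows that, in this model, feasible capacities need no central assignment of passengers. If any assignment respects them, then so does first-come, first-served boarding, in every order of arrival.
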